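# Inaccessible Fibers in the Spherical $p$-spin Model: Barriers beyond the Franz–Parisi Potential near the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Around a metastable state of the spherical $p$-spin model, phase space splits into channels called fibers. Relaxation has been proposed to follow the deepest fibers, which the Franz–Parisi potential describes, and to reach other states through hubs lying below the threshold energy. We ask which fibers a continuous path can actually reach. We answer rigorously for the pure model with any $p\ge3$ and for typical minima at a small depth $\delta$ below the threshold. These minima label the equilibrium states just below the dynamical temperature. The zero-temperature Franz–Parisi potential turns over at a distance of order $\delta^{1/4}$, with a barrier of order $\delta^{5/4}$. We prove that the true cost of reaching such distances keeps growing linearly, and that the barrier to decorrelation exceeds the Franz–Parisi barrier by a power of $1/\delta$. Moreover, a path to another equally deep minimum must rise above the threshold if it stays within a distance of order $\delta^{1/4}$. Both results follow from a sum rule valid for paths of arbitrary shape. They concern the energy and Thouless–Anderson–Palmer landscapes, not finite-temperature escape rates.

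## I. Introduction

The usual way to estimate a barrier is to choose a coordinate, minimize the free energy at each of its values, and read off the maximum of the resulting curve. This gives a lower bound. The bound can be poor, because the minimizers at neighboring values need not be connected. For mean-field glasses the standard coordinate is the overlap with a reference state, and the curve is the Franz–Parisi (FP) potential [1].

### A. Barriers in the $p$-spin model: state of the art

*Fibers and hubs –* Building on Refs. [2,3], Charbonneau, Folena, Malatesta, Rizzo and Zamponi [4] describe a basin as a convex core surrounded by fibers, which are local minima at fixed overlap. They argue that escape follows the deepest fibers. They further conjecture that saddles below the threshold lead to hub states, each linking many equilibrium states in the Thouless–Anderson–Palmer (TAP) landscape.

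*Saddles and trial paths –* Ros, Biroli and Cammarota [5] found saddles below the threshold around a minimum. They also observed that the top of the FP barrier corresponds to minima rather than saddles. Pacco, Biroli and Ros [6] computed energy profiles along explicit families of paths, and asked whether distant minima can be joined below the threshold. Trial paths bound a barrier only from above.

*Rigorous bounds –* Known lower bounds use an overlap bottleneck [7] or the level of the lowest saddles [8]. In the other direction, Subag's Hessian descent [9] builds an explicit low-energy path. Huang and Sellke [10] showed that Lipschitz algorithms cannot beat its energy. That result does not constrain an activated process, which has exponential time to select its path.

*The problem –* The deepest fibers are strictly deeper than the path found by Hessian descent, and this excess is what makes the FP potential turn over. How much of the excess can a continuous path use? To our knowledge, this has not been asked.

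### B. Main results

Consider a typical minimum at depth $\delta$ below the threshold. Let $u$ be the distance from it, proportional to $1-q$ for overlaps $q$ near one, and let $\kappa=p/(2(p-2))$. The limit $N\to\infty$ is taken first, and $\delta$ is then small.

*1. The deepest fibers are inaccessible –* For $u$ of order $\delta^{1/4}$, the zero-temperature FP potential $V$ and the lowest barrier $V_{\rm acc}$ over all paths reaching distance $u$ are, to leading order,
$$V(u)\simeq\kappa\delta u-\frac{\kappa^2u^5}{5760},\qquad V_{\rm acc}(u)\simeq\kappa\delta u .$$
The FP barrier is thus of order $\delta^{5/4}$. Decorrelation requires at least $c\,\delta^{101/81}$, which is much larger (Theorem 2).

*2. There are no nearby hubs below the threshold –* Other minima at least as deep exist at distances of order $\delta^{1/4}$. Any path to one of them that stays within a fixed multiple of this distance rises above the threshold (Theorem 3).

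*3. A sum rule –* Suppose a path never falls behind Hessian descent by more than $D=O(u^4)$. It then ends ahead of Hessian descent by at most $\kappa uD+o(u^5)$. Nothing is assumed about its shape, except that it stays within distance $O(u)$ (Theorem 1).

### C. Structure of the paper

Section II defines the model and states the sum rule, which Sec. III proves. Section IV deduces the barriers, and Sec. V discusses what remains open. Two lemmas are proved in the appendices.

## II. Methods

### A. The model and its states

Fix $p\ge3$. Let $h$ be the centered Gaussian homogeneous polynomial on $\mathbb R^N$ with
$$\mathbb E\,h(\sigma)h(\sigma')=(\sigma\cdot\sigma')^p/N .$$
The energy per spin on the unit sphere is $-h$, or $-h/\sqrt2$ in the units of Ref. [4]. Define the *depth* below the threshold by
$$d(\sigma)=\frac{h(\sigma)-h_{\rm th}}{c_p},\qquad h_{\rm th}=2\sqrt{\frac{p-1}{p}},\qquad c_p=\frac{\sqrt{p(p-1)}}{p-2}.$$

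Fix $\delta>0$ smaller than the depth of the ground state. A statement holds for *typical states at depth $\delta$* if, among critical points $v$ with $d(v)\ge\delta$, the fraction violating it tends to zero in probability. Typical states are energy minima with $d(v)=\delta+o(1)$ [11,12], and we write $\delta$ for $d(v)$ as well.

These states also describe positive temperature. The TAP free energy of the magnetization $\sqrt Q\,\sigma$ equals $-Q^{p/2}h(\sigma)$ plus a function of $Q$ and $T$ [13]. Its minimum over the stable range of $Q$ is a decreasing function of $h(\sigma)$, with slope bounded away from zero and infinity. Lower bounds on energy barriers therefore transfer to TAP barriers.

Just below the dynamical temperature $T_{\rm d}$, the equilibrium TAP states have
$$h=\frac{1+(p-1)(1-q_{\rm eq})}{\sqrt{p(1-q_{\rm eq})}},$$
where $q_{\rm eq}$ is their self-overlap. Their depth is proportional to $T_{\rm d}-T$ at leading order.

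### B. The landscape around a state

Parametrize the hemisphere around a critical point $v$ by $x\perp v$:
$$\sigma=q\Big(v+\frac{x}{\sqrt{p-2}}\Big),\qquad q=\Big(1+\frac{r}{p-2}\Big)^{-1/2},\qquad r=|x|^2 .$$
We call $r$ the *distance*. Write $h(v+x/\sqrt{p-2})=h(v)+c_pY(x)$. Conditionally on $v$ being critical and on $h(v)$, the field $Y$ is centered Gaussian with covariance $\xi(x\cdot x')/N$, where
$$\xi(0)=\xi'(0)=0,\qquad \xi''(t)=\Big(1+\frac t{p-2}\Big)^{p-2}.$$
Set
$$\phi=(\xi'')^{-1/2},\qquad A(r)=\int_0^r\sqrt{\xi''},\qquad Z(x)=Y(x)-A(|x|^2).$$
Since $c_pA(r)=h_{\rm th}(q^{-p}-1)$, homogeneity gives
$$d(\sigma)=q^p\,[\delta+Z(x)],\qquad q^p=1-\kappa r+O(r^2).\tag{1}$$

The static and accessible potentials are
$$V(u)=\delta-\max_{|x|^2=u}d,\qquad V_{\rm acc}(u)=\delta-\sup_{\text{paths}}\ \min_{\text{path}}d ,$$
where the supremum is over continuous paths from $v$ to the shell $|x|^2=u$. A *fiber* at distance $u$ is a local maximum of $Y$ on that shell. Put
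$$g=\frac{\kappa^2u^5}{5760}.$$

**Theorem 1 (sum rule).** For each $M\ge1$ there are $C,u_0>0$ with the following property. Let $0<u\le u_0$, $0\le D\le Mu^4$ and $0<\gamma\le1$. Outside an event of probability exponentially small in $N$, every continuous path in $\{|x|^2\le Mu\}$ from $0$ to a point $x_*$ with $|x_*|^2=u$, along which $Z\ge-D$, satisfies
$$Z(x_*)\le\gamma\kappa uD+(1-\gamma)^2g+Cu^{5.05}.\tag{2}$$

### C. Known results used

**(F1)** The fields considered here have derivatives of order at most three bounded on any fixed ball by a constant $L$, with probability at least $1-e^{-N}$ [14].

**(F2)** Let $W$ be a GOE matrix with limiting semicircle law on $[-2\sqrt a,2\sqrt a]$, and let $\Omega$ be the logarithmic potential of that law. For fixed $k\ge1$,
$$\mathbb E|\det(\lambda-W)|^k=e^{N[k\Omega(\lambda)+o(1)]}.$$
The top eigenvalue exceeds $2\sqrt a+\varepsilon$ with probability at most $e^{-cN}$, and lies below $2\sqrt a-\varepsilon$ with probability at most $e^{-cN^2}$ [11,15]. For $0<b\le a^{-1/2}$, at $\lambda=1/b+ab$ one has $\Omega=ab^2/2-\ln b$ and $\Omega'=b$.

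**(F3)** The number of critical points of depth at least $\delta$, divided by its mean, tends to one in probability [12].

**(F4)** The maximum of $Y$ on the shell concentrates exponentially around
$$\inf_\psi\frac12\int_0^u\Big(\xi''\psi+\frac1\psi\Big),$$
where $\psi$ ranges over positive, concave, nonincreasing functions [16].

**(F5)** For any $\varepsilon>0$, outside an exponentially unlikely event, Hessian descent gives a path from $0$ to the shell, inside the ball, along which $Z\ge-\varepsilon$ [9].

By the Kac–Rice formula, Cauchy–Schwarz, (F2) and (F3), a property of $Y$ that fails with exponentially small probability holds for typical states. We therefore work with the Gaussian field $Y$.

Constants $c,C$, and those in $O(\cdot)$, depend only on $p$ and $M$. The distance $u$ is small and fixed as $N\to\infty$.

## III. Sum Rule Calculation

We count the fibers at distance $u$, and then bound the probability that a given fiber is connected to the origin.

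### A. A comparison inequality

The following is a zero-temperature form of Guerra's bound for several replicas [17]. Appendix A gives a direct proof.

**Lemma 1.** Let $G_1,\dots,G_n$ be jointly Gaussian centered fields on a space of dimension at most $N$, with
$$\mathbb E\,G_i(e)G_j(e')=K_{ij}(e\cdot e')/N .$$
Assume that $K$ is a polynomial without constant term whose coefficients are positive semidefinite matrices. Let $R$ be a Gram matrix, and assume each $K_{ij}(\rho)$ is convex for $|\rho|\le\max_iR_{ii}$. Then, for all $w,b_1,\dots,b_n>0$,
$$\frac1N\ln\mathbb E\,e^{Nw\max\sum_iG_i(e_i)}\le\frac12\Big[w^2\sum_{ij}K_{ij}(R_{ij})+w\sum_ib_iK'_{ii}(R_{ii})+\ln\det\big(1+w\,{\rm diag}(b)^{-1}R\big)\Big],\tag{3}$$
where the maximum is over tuples with Gram matrix $R$.

For $n=1$, Jensen's inequality and an integration by parts give
$$\mathbb E\max_{|e|^2=R}G(e)\le\frac12\Big[K'(0)\psi(0)+\int_0^R\Big(K''\psi+\frac1\psi\Big)\Big],\qquad\psi(t)=b+w(R-t).\tag{4}$$

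### B. Counting fibers

In the rest of this section, $\psi$ is the affine function with slope $-\nu=\phi'(u/2)$ and with $\int_0^u\psi^{-2}=\xi'(u)$. Writing $\psi_t=\psi(t)$, the last condition reads
$$\psi_0\psi_u\,\xi'(u)=u.\tag{5}$$
Since $\phi(t)=1-t/2+\kappa t^2/4+O(t^3)$, we have $\nu=1/2+O(u)$ and
$$\psi-\phi=-\tfrac12\omega''+O(u^3),\qquad\omega(t)=\frac\kappa{24}t^2(u-t)^2.\tag{6}$$
In particular, $\psi_u<\phi(u)$. Define
$$I(s)=\frac12\int_0^s\Big(\xi''\psi+\frac1\psi\Big)=A(s)+\frac12\int_0^s\frac{\xi''(\psi-\phi)^2}{\psi}.$$
Then $I(s)=A(s)+O(u^5)$ for $s\le u$, and
$$I(u)=A(u)+g+O(u^6).\tag{7}$$

At a fiber $y$ we have $\nabla Y(y)=\lambda y$. The Hessian on the shell is $W-\lambda$, with $a=\xi''(u)$ in (F2). Up to a negligible contribution, we may therefore assume $\lambda\ge\lambda_e-o(1)$, where $\lambda_e=2\sqrt{\xi''(u)}$.

The Kac–Rice exponent for fibers with given $(Y(y),\lambda)$ is at most
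$$\Sigma=\frac12\ln\frac{eu}{\xi'}+\Omega(\lambda)-J(Y(y),\lambda).$$
Here $\xi$ and its derivatives are evaluated at $u$, and $J$ is the Gaussian rate function with variances $\xi$ and $\xi'/u+\xi''$ and covariance $\xi'$.

Legendre duality for $J$, and the tangent to the concave function $\Omega$ with slope $\psi_u$, give
$$J\ge\nu Y(y)+\psi_u\lambda-\tfrac12\big[\nu^2\xi+2\nu\psi_u\xi'+\psi_u^2(\xi'/u+\xi'')\big],$$
$$\Omega(\lambda)=\psi_u\lambda-1-\ln\psi_u-\tfrac12\xi''\psi_u^2-\ell(\lambda),\qquad \ell\ge0\ \text{ on }[\lambda_e,\infty).$$
Using Eqs. (5) and (7), we obtain
$$\Sigma\le\nu[I(u)-Y(y)]-\ell(\lambda)=\nu[g-Z(y)]-\ell(\lambda)+O(u^6).\tag{8}$$

The derivative $\Omega'$ drops from $\phi(u)$ like $\sqrt{\lambda-\lambda_e}$, whereas $\phi(u)-\psi_u=O(u^2)$. Hence $\ell(\lambda)\ge cu^{1.6}(\lambda-\lambda_e)$ when $\lambda-\lambda_e\ge u^{3.2}$. Outside an exponentially unlikely event, every fiber with $Z(y)\ge0$ thus satisfies
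$$0\le Z(y)\le u^{4.8},\qquad|\lambda-\lambda_e|\le u^{3.2}.\tag{9}$$

### C. The landscape between the state and a fiber

Fix $y$, and condition on $Y(y)$ and on $\nabla Y(y)=\lambda y$, with values obeying Eq. (9). Take $n=\lceil u^{-1/20}\rceil$ slices $\{\theta_iy+e:\ e\perp y\}$, and put
$$\theta_i=\frac{i-1/2}n,\qquad s_i=u\theta_i,\qquad\tau_i=u\theta_i(1-\theta_i)\ge cu^{1.05}.$$

Write $Y(\theta_iy+e)=Y(\theta_iy)+G_i(e)$. The terms of different degrees in $e$ are independent, and the conditioning affects only degrees zero and one. The $G_i$ therefore satisfy the assumptions of Lemma 1 for $|\rho|\le Mu$, with
$$K_{ij}(\rho)=\xi(u\theta_i\theta_j+\rho)-\xi(u\theta_i\theta_j)-\frac{\xi'(s_i)\xi'(s_j)}{\xi'(u)}\rho .$$
Expanding gives $K'_{ij}(0)=\tau_i\tau_j/2+O(u^3)$ and
$$K_{ij}(\rho)=\tfrac12\tau_i\tau_j\rho+\tfrac12(1+u\theta_i\theta_j)\rho^2+\tfrac16\rho^3+O(u^4).\tag{10}$$

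For a single slice, drop the index and define
$$a(\rho)=A(u\theta^2+\rho)-A(u\theta^2),\qquad b(\rho)=\sqrt{\frac\rho{K'(\rho)}},\qquad S(\rho)=\sqrt{\rho K'(\rho)}-a(\rho).$$
Because $\xi''(t)\ge1+t$ for $t\ge0$, the arithmetic–geometric mean inequality gives, for every $\rho>0$,
$$b^{-2}\ge1+u\theta^2+\frac\rho2+\frac{K'(0)}\rho\ge1+s-Cu^{1.95}.\tag{11}$$
For $\tau\le\rho\le Mu$ we also have
$$K''-b^{-2}=\frac{\rho^2-\tau^2}{2\rho}+O(u^{1.95}).\tag{12}$$
Since $S'=(1-b\sqrt{K''})^2/(2b)\ge0$, it follows that
$$S(\rho)\le S(\tau)+O(u^{4.05})\qquad\text{for }\rho\le\tau+Cu^{1.35}.\tag{13}$$

The next lemma shows that a typical fiber is separated from the state by a wall of height of order $u^4$. This is much larger than its gain, which is of order $u^5$.

**Lemma 2.** Outside an event of conditional probability at most $e^{-cNu^{4.8}}$, every slice satisfies
$$Y(\theta y)-A(u\theta^2)+S(\tau)\le-\tfrac14\omega(s)+Cu^{4.2}.\tag{14}$$

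*Proof.* Before conditioning, $Y(\theta y)=\sum_{k\ge2}Y_k\theta^k$, with independent coefficients of variance of order $u^k/N$. We condition on its value and derivative at $\theta=1$.

Subtracting the combination of $\theta^2$ and $\theta^3$ with the same two data leaves only the coefficients with $k\ge4$. The conditional variance is therefore $O(u^4/N)$. Fluctuations larger than $u^{4.4}$ have the stated probability, and it remains to bound the conditional mean $f(\theta)$.

That mean is the interpolant of least Gaussian norm. Comparison with the cubic interpolant shows that its coefficients with $k\ge3$ are bounded by $C$ times the data. The same then holds for $k=2$. So $f$ depends on the data with a bounded Lipschitz constant.

The function $f_*(\theta)=\nu\xi(s)+\psi_u\theta\xi'(s)$, with $s=u\theta$, is a combination of the two relevant covariances. It is thus the conditional mean for its own data.

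Let $\xi_0''=\psi^{-2}$ with $\xi_0(0)=\xi_0'(0)=0$. Then $\xi_0'(s)=s/(\psi_0\psi_s)$, and Eq. (6) gives $\xi-\xi_0=-\omega+O(u^5)$. Integrating by parts,
$$2I(s)=\psi_s[\xi'(s)+\xi_0'(s)]+\nu[\xi(s)+\xi_0(s)].$$
Now use $K'(\tau)=\xi'(s)-\xi'(s)^2/\xi'(u)$ and $2\sqrt{\tau K'(\tau)}\le\psi_sK'(\tau)+\tau/\psi_s$. They yield
$$f_*+\sqrt{\tau K'(\tau)}-I(s)\le\frac\nu2(\xi-\xi_0)(s)+\Big[\psi_u\theta\xi'(s)-\frac{\psi_s\xi'(s)^2}{2\xi'(u)}+\frac\tau{2\psi_s}-\frac s{2\psi_0}\Big].$$
Maximize the bracket over the value of $\xi'(s)$ and use Eq. (5). The result is
$$\frac{s\,[\theta\psi_u+(1-\theta)\psi_0-\psi_s]}{2\psi_0\psi_s}=0 .$$
Hence $f_*$ satisfies Eq. (14).

At $\theta=1$ these inequalities are equalities, so $f_*(1)=A(u)+O(u^5)$. Also,
$$f_*'(1)=u\,[1/\psi_u+\psi_u\xi''(u)]=u\lambda_e+O(u^5).$$
By Eq. (9), the data of $f$ and $f_*$ differ by $O(u^{4.2})$, and therefore so do the functions. ∎

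A path may cross a slice at $|e|^2$ well above $\tau$, where Eq. (13) fails. The next lemma replaces such a point by one closer to the axis. Define
$$F=\max_{|e|^2\le Mu}\big[G(e)-a(|e|^2)\big].$$

**Lemma 3.** Outside an event of conditional probability at most $e^{-cNu^{4.9}}$, the following holds in every slice. If $F\ge S(\tau)-u^3$, there is $m\perp y$ with
$$|m|^2\le\tau+Cu^{1.35},\qquad G(m)-a(|m|^2)\ge F-Cu^{4.1}.$$

The proof, in Appendix B, obtains $m$ as the common center of the maximizers of many slightly perturbed landscapes.

### D. Probability of a connection

Call $y$ *admissible* if every slice contains a point with $|e|^2\le Mu$ and $Z\ge-D$. For such a $y$, Lemma 2 gives
$$F_i\ge S_i(\tau_i)+\tfrac14\omega(s_i)-D-Cu^{4.2}.$$
Lemma 3 and Eq. (13) then provide points $m_i$ whose Gram matrix $R$ satisfies $R_{ii}\le\tau_i+Cu^{1.35}$, and for which
$$G_i(m_i)\ge\sqrt{R_{ii}K'_{ii}(R_{ii})}+\tfrac14\omega(s_i)-D-Cu^{4.05}.\tag{15}$$
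By (F1), we may restrict $R$ to a finite set of positive definite matrices, independent of $N$. Fix one.

Apply Lemma 1 with $w=\gamma\kappa u/(2n)$ and $b_i=b_i(R_{ii})$. The matrix $X=w\,{\rm diag}(b)^{-1}R$ has nonnegative eigenvalues and trace $O(u^2)$. Hence
$$\ln\det(1+X)={\rm tr}X-\tfrac12{\rm tr}X^2+O(u^6).$$
The right side of Eq. (3) becomes
$$w\sum_i\sqrt{R_{ii}K'_{ii}(R_{ii})}+\frac{w^2}2\sum_{ij}\Big[K_{ij}(R_{ij})-\frac{R_{ij}^2}{2b_ib_j}\Big]+O(u^6).\tag{16}$$

The unknown overlaps $R_{ij}$ can now be eliminated one at a time. For $\theta_i\le\theta_j$, put
$$R_-=u\theta_i(1-\theta_j),\qquad R_+=u\theta_j(1-\theta_i).$$
By Eqs. (10) and (11), the bracket in Eq. (16) is at most $P(R_{ij})+O(u^{3.95})$, where
$$P(\rho)=\frac12\int_0^\rho(t-R_-)(t-R_+)\,dt .$$
On $(-\infty,R_+]$, this cubic is largest at $R_-$. Since $\tau_i\tau_j=R_-R_+$, Cauchy–Schwarz gives $R_{ij}\le R_++Cu^{1.3}$. Therefore
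$$P(R_{ij})\le\frac{R_-^2(3R_+-R_-)}{12}+O(u^{3.6}).$$

The remaining sums are Riemann sums, with relative error $O(1/n)$, for
$$\int_0^1\theta^2(1-\theta)^2\,d\theta=\frac1{30},\qquad2\iint_{\theta<\theta'}\frac{\theta^2(1-\theta')^2(3\theta'-\theta-2\theta\theta')}{12}\,d\theta\,d\theta'=\frac1{1440}.$$
Markov's inequality applied to Eq. (15) now gives
$$\limsup_{N\to\infty}\frac1N\ln\mathbb P\big(y\text{ admissible}\mid Y(y),\nabla Y(y)\big)\le\frac{\gamma\kappa uD}2-\gamma g+\frac{\gamma^2}2g+Cu^{5.05}.\tag{17}$$
This bound is uniform in the range (9). The exceptional events of Lemmas 2 and 3 have smaller probability.

*Proof of Theorem 1.* We may assume $Z(x_*)>0$. The component of $x_*$ in $\{|x|^2=u,\ Z\ge Z(x_*)\}$ is compact and semialgebraic, hence path connected. Its highest point is a fiber $y$ with $Z(y)\ge Z(x_*)$. Extend the path to $y$ within this component. The extended path crosses every slice, so $y$ is admissible.

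Count admissible fibers with the Kac–Rice formula. Hölder's inequality with a high moment of the determinant, together with (F2), separates the determinant from admissibility. The exponent of the count is thus at most the sum of Eqs. (8) and (17), namely
$$\tfrac12\big[\gamma\kappa uD+(1-\gamma)^2g-Z(y)\big]+Cu^{5.05}.$$
If the constant in Eq. (2) is large enough, this is uniformly negative for fibers exceeding that bound. Their expected number is then exponentially small. ∎

## IV. Analytical Results

### A. Static and accessible potentials

**Theorem 2.** There are $C,u_0>0$, depending only on $p$, such that for $0<u\le u_0$ typical states at depth $\delta$ satisfy
$$\Big|V(u)-\kappa\delta u+\frac{\kappa^2u^5}{5760}\Big|\le C(\delta u^2+u^6),\tag{18}$$
$$|V_{\rm acc}(u)-\kappa\delta u|\le C(\delta u^2+u^{5.05}).\tag{19}$$

Equation (18) is only an expansion of the known formula (F4); related replica calculations appear in Refs. [2,5]. The new statement is the lower bound in Eq. (19).

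*Proof.* By (F4) and Eq. (7), the maximum of $Z$ on the shell is at most $g+O(u^6)$.

Conversely, any concave $\psi$ satisfies $\int\omega''\psi\le0$, because $\omega\ge0$ vanishes to second order at both ends. Hence
$$\frac12\int\Big(\xi''\psi+\frac1\psi\Big)\ge\int\sqrt{\xi''+\omega''}=A(u)+\frac12\int\omega\phi''-\frac18\int(\omega'')^2+O(u^6).$$
The last two terms before the error equal $2g+O(u^6)$ and $-g$. Together with Eq. (1), this proves Eq. (18).

The upper bound in Eq. (19) follows from (F5) and Eq. (1).

For the lower bound, stop a path when it first meets the shell, and let $D=\kappa\delta u$. If $d<\delta-D$ somewhere on it, there is nothing to prove. Otherwise $d\ge0$, and $Z\ge d-\delta\ge-D$ along the path.

- If $D\le u^4$, Theorem 1 with $M=\gamma=1$ gives $Z(x_*)\le\kappa^2\delta u^2+Cu^{5.05}$.
- If $D>u^4$, the static bound gives $Z(x_*)\le Cu^5\le C\kappa\delta u^2$.

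In both cases, Eq. (1) at $x_*$ completes the proof. ∎

To leading order as $\delta\to0$, the static potential peaks at $u=(1152\,\delta/\kappa)^{1/4}$, with height
$$B_{\rm FP}=\tfrac45\,\kappa\,(1152/\kappa)^{1/4}\,\delta^{5/4}.$$
It turns negative at $u=(5760\,\delta/\kappa)^{1/4}$.

The accessible potential shows neither feature. Taking $u=c\,\delta^{20/81}$ in Eq. (19), with $c$ small, gives
$$V_{\rm acc}(u)\ge c'\,\delta^{101/81}\gg B_{\rm FP}.\tag{20}$$
For small $\delta$, every path that lowers the overlap with $v$ to a fixed value below one crosses this shell. It must therefore pay at least this barrier.

### B. Paths between neighboring states

**Theorem 3.** Fix $U\ge1$. For all sufficiently small $\delta$, typical states $v$ at depth $\delta$ have the following property. Any continuous path from $v$ to another point at least as deep, which stays within distance $U\delta^{1/4}$ of $v$, contains a point with
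$$d<-\frac{\delta}{8U^4}.$$

*Proof.* By (F1), statements proved for fixed $u$ extend to compact ranges of $u>0$ through a fine finite grid.

We first show that the endpoint lies at a distance $u\ge\delta^{1/4}$. By Eq. (1) and $q^{-p}\ge1+\kappa u$, it satisfies
$$Z(x_*)\ge\kappa\delta u.\tag{21}$$
By (F2), the quadratic part of $Y$ is at most $(1+\kappa\delta/4)r$. Since $A(r)\ge r$, (F1) gives $Z\le\kappa\delta r/2$ for $r$ below some $r_0(\delta)>0$. For $r_0\le r\le\delta^{1/4}$, the static bound gives $Z\le\kappa^2r^5/2880\le\kappa\delta r/2$, because $\kappa\le3/2$. Equation (21) thus forces $\delta\le u^4\le U^4\delta$.

Set $\epsilon=1/(2U^4)$, and suppose that $d\ge-\epsilon\delta/4$ along the whole path. Then $Z\ge-D$ with $D=(1+\epsilon/2)\delta$. Apply Theorem 1 with $M=2U$ and $\gamma=1-\epsilon$. Dividing by $\kappa\delta u$ and using Eq. (21) gives
$$1\le(1-\epsilon)\Big(1+\frac\epsilon2\Big)+\frac{\kappa\epsilon}{11520}+CU^4u^{0.05}.$$
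The right side is below one for small $\delta$, which is a contradiction. ∎

By Eq. (18), such endpoints exist once $U>(5760/\kappa)^{1/4}$.

A path to an equally deep point either stays in this neighborhood or leaves it. In the first case it climbs by more than $\delta$. In the second it climbs by at least $(\kappa U-o(1))\delta^{5/4}$. Since $U$ is arbitrary, the lowest pass from $v$ to any other equally deep minimum exceeds $B_{\rm FP}$ by a factor that diverges as $\delta\to0$.

## V. Discussion and Speculations

Near the threshold, the downturn of the FP potential is produced by fibers that no low-cost path reaches. On the scale where the downturn occurs, an arbitrary continuous path does no better than Hessian descent, to leading order.

Applied to equilibrium TAP states just below $T_{\rm d}$, this restricts the picture of Ref. [4]. Saddles below the threshold may well lead to nearby metastable states. However, no chain of such states and saddles reaches a second, equally deep state while staying both below the threshold and within a distance of order $(T_{\rm d}-T)^{1/4}$.

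The results have three limitations.

1. They are asymptotic in $\delta$, and do not settle the temperature $T=1/1.695$ studied in Ref. [4].
2. They concern heights of passes. A finite-temperature escape rate also involves the number of routes, which we have not treated.
3. They do not determine the exponent of the barrier for full decorrelation. Equation (20) is only a lower bound, and we have not optimized it.

We conjecture that this barrier is proportional to $\delta$. The cancellation of $g$ at $\gamma=1$ is complete at fifth order. It occurs at $R_{ij}=R_-$, which are the overlaps of a path with orthogonal increments. A version of Eq. (2) with no error term, valid at a fixed small $u$, would prove the conjecture.

## References

1. S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).
2. A. Cavagna, I. Giardina and G. Parisi, arXiv:cond-mat/9702069 and cond-mat/9706027.
3. A. Barrat and S. Franz, J. Phys. A **31**, L119 (1998).
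4. P. Charbonneau, G. Folena, E. M. Malatesta, T. Rizzo and F. Zamponi, arXiv:2505.00107.
5. V. Ros, G. Biroli and C. Cammarota, arXiv:1809.05440.
6. A. Pacco, G. Biroli and V. Ros, arXiv:2311.18411.
7. G. Ben Arous and A. Jagannath, arXiv:1705.04243; A. El Alaoui, A. Montanari and M. Sellke, arXiv:2307.04659.
8. M. Badiei Khuzani, arXiv:2609.15157.
9. E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).
10. B. Huang and M. Sellke, arXiv:2110.07847 and arXiv:2303.12172.
11. A. Auffinger, G. Ben Arous and J. Černý, Commun. Pure Appl. Math. **66**, 165 (2013).
12. E. Subag, Ann. Probab. **45**, 3385 (2017).
13. A. Crisanti and H.-J. Sommers, J. Phys. I France **5**, 805 (1995).
14. G. Ben Arous, E. Subag and O. Zeitouni, arXiv:1804.10573.
15. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010).
16. W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017); A. Jagannath and I. Tobasco, Commun. Math. Phys. **352**, 979 (2017).
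17. F. Guerra, Commun. Math. Phys. **233**, 1 (2003); J. Ko, arXiv:1806.09772.
18. S. Chatterjee, *Superconcentration and Related Topics* (Springer, 2014).
19. E. Subag, arXiv:1804.10576.
20. G. Pisier, in *Probability and Analysis*, Lecture Notes in Math. **1206** (Springer, 1986).

## Appendix A: Proof of the Comparison Inequality

Set
$$\Gamma_{ij}=w^2K'_{ij}(R_{ij}),\qquad\Theta={\rm tr}\,\Gamma R-w^2\sum_{ij}K_{ij}(R_{ij}).$$
The Schur product theorem gives $\Gamma\succeq0$ and $\Theta\ge0$.

Let $z_0$ be a standard Gaussian variable. Let $z_1,\dots,z_n$ be Gaussian vectors whose coordinates are independent $n$-tuples with covariance $\Gamma$. Take these independent of each other and of the $G_i$. On tuples with Gram matrix $R$, compare
$$w\sum_iG_i(e_i)+\sqrt{\Theta/N}\,z_0\qquad\text{and}\qquad N^{-1/2}\sum_iz_i\cdot e_i .$$
Their variances agree. By convexity of each $K_{ij}$, the first process has the larger covariances. Slepian's lemma shows that its maximum is stochastically smaller.

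For any $\Lambda\succ\Gamma$,
$$\sqrt N\sum_iz_i\cdot e_i\le\frac N2{\rm tr}\,\Lambda R+\frac12\sum_{ij}(\Lambda^{-1})_{ij}\,z_i\cdot z_j .$$
Gaussian integration therefore bounds the left side of Eq. (3) by
$$\tfrac12\big[{\rm tr}\,\Lambda R-\ln\det(1-\Lambda^{-1}\Gamma)-\Theta\big].$$

Choose $\Phi={\rm diag}(b_i/w)$ and $\Lambda=\Gamma+(R+\Phi)^{-1}$. Then
$$-\ln\det(1-\Lambda^{-1}\Gamma)=\ln\det(1+\Phi^{-1}R)+\ln\det(\Phi\Lambda).$$
Finally, $\ln\det(\Phi\Lambda)\le{\rm tr}\,\Phi\Lambda-n$ and ${\rm tr}\,\Lambda(R+\Phi)-n={\rm tr}\,\Gamma(R+\Phi)$. Substitution gives Eq. (3). ∎

## Appendix B: Moving a Point toward the Axis

We prove Lemma 3 in one slice; a union bound covers all $n$ of them. The argument combines small perturbations of the disorder, as in studies of chaos [18], with Subag's uniform concentration over orthogonal replicas [19].

Put $\eta=u^{2.1}$ and
$$G^j=\sqrt{1-\eta}\,G+\sqrt\eta\,\widetilde G^j,$$
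where the $\widetilde G^j$ are finitely many independent copies of $G$. Let $F^j$ be the analog of $F$ for $G^j$.

### 1. The maximum barely changes

As a function of the underlying standard Gaussian variables, $F$ has Lipschitz constant $\sqrt{K(Mu)/N}\le Cu/\sqrt N$. The field $G^j$ is obtained from $G$ by a rotation through the angle $\arcsin\sqrt\eta$. Integrating along this rotation and applying Jensen's inequality, as in Ref. [20], gives
$$\mathbb E\,e^{t(F-F^j)}\le e^{Ct^2\eta u^2/N}.$$
Consequently,
$$\mathbb P(F-F^j>u^{4.5})\le e^{-cNu^{4.9}}.\tag{B1}$$

### 2. A uniform bound on stars

A *$k$-star* is a tuple $(m+e_1,\dots,m+e_k)$ in which $m,e_1,\dots,e_k$ are mutually orthogonal, with $|m|^2=\rho$ and $|e_j|^2=\rho'-\rho$ for some $\rho\le\rho'\le Mu$. Define
$$\chi(\rho)=\frac{K'(\rho)}{\sqrt{K''(\rho)}}-a(\rho).$$
We claim that if $k$ is large enough, depending on $u$, then outside an event of probability $O_k(e^{-N})$ every $k$-star satisfies
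$$\frac1k\sum_jG^j(m+e_j)-a(\rho')\le\sqrt{1-\eta}\,[G(m)-a(\rho)]+\frac\eta2\chi(\rho)+Cu^5.\tag{B2}$$

First fix $m$ and $\rho'$. For $e\perp m$, set
$$X_j(e)=G^j(m+e)-\sqrt{1-\eta}\,[G(m)+\nabla G(m)\cdot e].$$
At overlap $t$, its covariance is $N^{-1}$ times
$$K(\rho+t)-(1-\eta)[K(\rho)+K'(\rho)t].$$
The constant term does not affect the expected maximum.

Use Eq. (4) with the chord of $(K'')^{-1/2}$ on $[\rho,\rho']$. The chord is decreasing and differs from that function by $O(u^2)$. This yields
$$\mathbb E\max X_j\le\frac\eta2\frac{K'(\rho)}{\sqrt{K''(\rho)}}+a(\rho')-a(\rho)+Cu^5.\tag{B3}$$

For orthogonal $e_i$ and $e_j$, the variables $X_i(e_i)$ and $X_j(e_j)$ are uncorrelated. Their average over a star thus has variance at most $C/(kN)$. By Gaussian concentration, the maximum of this average exceeds the right side of Eq. (B3) by $u^5$ with probability at most $e^{-ckNu^{10}}$.

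Take a net for the direction of $m$ and for the two radii, fine enough that (F1) makes the errors at most $u^5$. It has at most $e^{C'N}$ points, with $C'$ depending on $u$ but not on $k$. A small rotation and rescaling carry any star to one based on the net. For large $k$, a union bound therefore covers all stars.

The omitted gradient terms average to $O(L/\sqrt k)$. Using $\sqrt{1-\eta}+\eta/2\le1$ gives Eq. (B2).

### 3. Extracting the center

Take a maximizer for each $F^j$, with the number of copies large but independent of $N$. By Ramsey's theorem, some $k$ of these maximizers have nearly equal norms and nearly equal pairwise products. Extracting a larger family first makes the common product nonnegative up to an arbitrarily small error, since its Gram matrix is positive semidefinite. These $k$ points are therefore arbitrarily close to a star.

Let $m$ be its center, and put $\rho=|m|^2$ and $F_m=G(m)-a(\rho)\le F$. Apply Eqs. (B1) and (B2), with a union bound over the choice of indices. Since $F\ge0$, they imply
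$$\sqrt{1-\eta}\,(F-F_m)+\frac\eta2\,[F-\chi(\rho)]\le2u^{4.5}.\tag{B4}$$

Now $\chi(0)=O(u^2)$, and
$$\chi'=-\frac{K'K'''}{2(K'')^{3/2}}\le-\frac\rho4 .$$
Equation (B4) first gives
$$F-F_m\le C(u^{4.5}+\eta u^2)\le Cu^{4.1}.$$

It remains to bound $\rho$. By Eq. (12), $\chi(\tau)=S(\tau)+O(u^{2.95})$, so the hypothesis of the lemma gives $F\ge\chi(\tau)-Cu^{2.95}$. If $\rho>\tau$, Eq. (B4) then yields
$$\frac\tau4(\rho-\tau)\le\chi(\tau)-\chi(\rho)\le Cu^{2.4}.$$
Since $\tau\ge cu^{1.05}$, we conclude that $\rho\le\tau+Cu^{1.35}$.

The existence of such an $m$ is a property of $G$ alone. The auxiliary copies can therefore be discarded, which proves Lemma 3. ∎
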